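# Optimizing One Ridge Parameter per Variable under Normal Errors: Failure of Criteria Based on the Residual Sum of Squares, and a GCV Criterion with an Oracle Inequality for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized ridge regression in which each explanatory variable, or each block of variables, has its own ridge parameter. The parameters globally minimize a model selection criterion, the errors are normal, and the loss is the in-sample squared error. For $k$ orthogonal variables, a penalty of order $\log k$ per degree of freedom prevents overfitting. We show that very weak correlation destroys this property. Consider a Gaussian design with $k\ge n^2$ and $\log k=o(n)$, in which the only relevant variable has correlation $\rho\le1/2$ with each of the others. Once $\rho$ exceeds a large multiple of $\sqrt{(\log k)/n}$, the critical penalty strength of the generalized $C_p$ criterion has order $\rho\sqrt{n\log k}$. Below it, for a sufficiently strong signal, this criterion, the GIC and the extended GCV nearly interpolate the data. Over all designs with $k>n$, every fixed continuous increasing function of the residual sum of squares and the degrees of freedom has worst-case risk at least $n\sigma^2$, even with one relevant variable. The remedy is to add any fixed fraction of the fitted ridge penalty to the residual sum of squares. With a sufficiently strong complexity penalty, the resulting GCV criterion needs no variance estimate and satisfies an oracle inequality for every design and any number of blocks, against all fits whose complexity is at most a fixed fraction of $n$.

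**Key words:** Generalized cross-validation criterion, Generalized ridge regression, High-dimensional regression, Marginal likelihood, Oracle inequality, Overfitting.

## 1. Introduction

Let $y$ be a vector of $n$ responses and let $X=(x_1,\dots,x_k)$ be an $n\times k$ matrix of explanatory variables, where $k$ may exceed $n$. We assume that

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),$$

and estimate $\mu$ by a vector of the form $X\beta$. An intercept can be projected out beforehand, which replaces $n$ by $n-1$.

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) minimizes $\|y-X\beta\|^2+\sum_j\theta_j\beta_j^2$. In its classical form the columns are principal components, and hence orthogonal. Applications often attach the $\theta_j$ to the original variables (Tipping, 2001; Shen *et al.*, 2013), or to blocks of variables (Gu & Wahba, 1991). A standard way to choose them is to minimize a function of the residual sum of squares (RSS) and the trace of the hat matrix (df). Examples are the generalized $C_p$ ($GC_p$) criterion, the generalized information criterion (GIC), and the extended GCV (EGCV) criterion that Ohishi, Yanagihara and Fujikoshi (2017) proposed for $k>n$. The present position is as follows.

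- Advantages of minimizing a function of RSS and df.
  - (1) With a single ridge parameter, $C_p$ nearly attains the best risk (Li, 1986; Kneip, 1994; see also Bellec & Yang, 2020).
  - (2) With orthogonal columns, the minimizers are explicit or belong to a short explicit list (Nagai *et al.*, 2012; Ohishi *et al.*, 2017; Yanagihara, 2018).
  - (3) The strength $\alpha$ of the penalty on df is adjustable. With orthogonal columns, $GC_p$ is a thresholding rule, and $\alpha$ of order $\log k$ removes the irrelevant variables.
- A disadvantage of minimizing a function of RSS and df.
  - (1) Without orthogonality, general guarantees for tuning deteriorate with the number of candidates or tuning parameters (e.g., Arlot & Bach, 2009; Feng & Simon, 2019). They are uninformative for $k>n$ ridge parameters.

One might expect a logarithmic $\alpha$ to work for every design, as it does in subset selection (Foster & George, 1994; Birgé & Massart, 2001). We first show that it does not. A slight underfit of one strong variable allows the other variables to absorb the noise while using few degrees of freedom. This differs from the known degeneracy of such criteria near the saturated model (Homrighausen & McDonald, 2016; Ohishi *et al.*, 2017), because it occurs even with $\sigma^2$ known and with df capped at $o(n)$. We determine the order of the critical $\alpha$ in a Gaussian design. We also show that no continuous increasing function of RSS and df works for all designs.

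We then change the discrepancy term instead of the penalty term. The new criterion, called the penalized GCV (PGCV), has an oracle inequality for every design and does not require $\sigma^2$. The same proof covers marginal likelihood maximization with an inflated noise variance. Bounds of the same order are known for subset selection and for mixtures of estimators (Giraud, 2008; Baraud *et al.*, 2009; Rigollet & Tsybakov, 2011; Suzuki, 2012). Here they are obtained for a single ridge fit optimized over a continuum of arbitrarily many parameters.

Section 2 contains the lemmas. Section 3 gives the limits of criteria based on RSS, and Section 4 treats the PGCV. Section 5 compares the methods. All proofs are in the Appendix.

## 2. Preliminaries

Partition the columns as $X=(X_1,\dots,X_q)$, and partition $\beta$ accordingly. The *variable-wise* GRR is the case $q=k$, $X_j=x_j$. We work with $\gamma_j=1/\theta_j\in[0,\infty)$ and put

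$$J_\gamma(\beta)=\sum_{j=1}^q\frac{\|\beta_j\|^2}{\gamma_j},\qquad K_\gamma=\sum_{j=1}^q\gamma_jX_jX_j',\qquad R_\gamma=(I_n+K_\gamma)^{-1},\qquad H_\gamma=I_n-R_\gamma,$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. For every $v\in\mathbb R^n$,

$$v'R_\gamma v=\min_\beta\{\|v-X\beta\|^2+J_\gamma(\beta)\},\tag{2.1}$$

and the minimizer is $\beta_j=\gamma_jX_j'R_\gamma v$. For $v=y$ this is the GRR estimator $\hat\beta_\gamma$, with fitted value $H_\gamma y$. Define

$$\mathrm{RSS}(\gamma)=y'R_\gamma^2y,\qquad V(\gamma)=J_\gamma(\hat\beta_\gamma)=y'R_\gamma y-\mathrm{RSS}(\gamma),\qquad \mathrm{df}(\gamma)=\mathrm{tr}\,H_\gamma .$$

Substituting $t\beta$ in (2.1) gives

$$2v'X\beta\le t^{-1}v'H_\gamma v+t\{\|X\beta\|^2+J_\gamma(\beta)\}\qquad(t>0),\tag{2.2}$$

and the Cauchy–Schwarz inequality gives

$$J_{\gamma+\tilde\gamma}(\beta+\tilde\beta)\le J_\gamma(\beta)+J_{\tilde\gamma}(\tilde\beta).\tag{2.3}$$

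For a given criterion, $\hat\gamma$ denotes a measurable global minimizer, $\hat y=H_{\hat\gamma}y$ is the fit, and $L=\|\hat y-\mu\|^2$ is the loss. If the infimum is not attained, $\hat y$ is any limit of fits along a minimizing sequence. We write the proofs for an attained minimum. Otherwise the same inequalities hold along the sequence with a vanishing error.

The degrees of freedom of block $j$ and the effective number of blocks are

$$d_j(\gamma)=\gamma_j\,\mathrm{tr}(X_j'R_\gamma X_j),\qquad g(\gamma)=\sum_{j=1}^q\min\{d_j(\gamma),1\}.$$

Note that $\mathrm{df}=\sum_jd_j$. For a vector $\nu$ of $q$ nonnegative integers, let $|\nu|=\sum_j\nu_j$ and $s(\nu)=\#\{j:\nu_j>0\}$. Every hat matrix is an average of finitely many fixed matrices (the proof is in Appendix A.1).

**Lemma 1.** *There are finitely many symmetric matrices $G_\nu$, not depending on $\gamma$, and probability weights $\pi_\nu(\gamma)$ such that*

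$$O\preceq G_\nu\preceq I_n,\qquad \mathrm{tr}\,G_\nu=|\nu|,\qquad H_\gamma=\sum_\nu\pi_\nu(\gamma)G_\nu,\qquad d_j(\gamma)=\sum_\nu\pi_\nu(\gamma)\nu_j .$$

For the variable-wise GRR, this is the representation of a ridge fit as an average of all subset regressions (Leamer & Chamberlain, 1976; Mutný *et al.*, 2020). Grouping the subsets by their block counts removes any dependence on the block sizes.

Let $\psi(t)=t\log(eq/t)$ with $\psi(0)=0$. This function is increasing and concave on $[0,q]$. From now on, the *complexity* $c$ is any one of

$$c_1(\gamma)=\mathrm{df}(\gamma)+\psi(g(\gamma)),\qquad c_2(\gamma)=(2+\log q)\,\mathrm{df}(\gamma),\qquad c_3(\gamma)=(2+\log q)\log\det(I_n+K_\gamma).$$

Each of them controls the noise uniformly in $\gamma$ (the proof is in Appendix A.2).

**Lemma 2.** *The following hold for every $X$ and $\mu$.*

(P1) $c(\gamma+\tilde\gamma)\le c(\gamma)+c(\tilde\gamma)$, *and the same holds for* $\mathrm{df}$.

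(P2) *There is a random variable $\zeta\ge0$ with $\mathrm E\,e^\zeta\le2$ such that, for all $\gamma$,*

$$\varepsilon'H_\gamma\varepsilon\le\sigma^2\{6c(\gamma)+4\zeta\},\qquad \varepsilon'H_\gamma\varepsilon\le\sigma^2(10+4\log q+4\zeta)\,\mathrm{df}(\gamma).$$

(P3) *With probability at least $1-2e^{-n/11}$, we have $y'R_\gamma y\ge\sigma^2\{n-6c(\gamma)\}/2$ for all $\gamma$.*

The negative results rest on the following construction (the proof is in Appendix A.3).

**Lemma 3.** *Consider the variable-wise GRR with $x_1\ne0$, and let $P_\perp$ be the projection onto the orthogonal complement of $x_1$. Suppose that $\beta$ and $r=y-X\beta$ satisfy $\beta_jx_j'r>0$ whenever $\beta_j\ne0$. Put $\gamma_j=\beta_j/(x_j'r)$ for these $j$, and $\gamma_j=0$ otherwise. Then*

$$R_\gamma y=r,\qquad \mathrm{df}(\gamma)\le1+\sum_{j\ge2}\gamma_j\|P_\perp x_j\|^2 .$$

A residual left in the direction of $x_1$ enlarges $x_j'r$ for all variables correlated with $x_1$. The same coefficients $\beta_j$ are then obtained with smaller $\gamma_j$. The RSS pays for this residual once, whereas df is reduced for every such variable.

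## 3. Limits of Criteria Based on the Residual Sum of Squares

This section concerns the variable-wise GRR. For $\alpha\ge1$, let

$$GC_p=\frac{\mathrm{RSS}}{\sigma^2}+\alpha\,\mathrm{df},\qquad \mathrm{GIC}=\mathrm{RSS}\,e^{\alpha\,\mathrm{df}/n},\qquad \mathrm{EGCV}=\frac{\mathrm{RSS}}{(1-\mathrm{df}/n)^{\alpha}}.\tag{3.1}$$

Here $GC_p$ is given the true variance. Let $x_1,\xi_2,\dots,\xi_k$ be independent $N_n(0,I_n)$ vectors, independent of $\varepsilon$, and consider

$$x_j=\rho x_1+\sqrt{1-\rho^2}\,\xi_j\quad(j=2,\dots,k),\qquad \mu=\beta_*x_1 .\tag{3.2}$$

The next theorem locates the critical penalty strength (the proof is in Appendix A.4).

**Theorem 1.** *In model (3.2), let $n\to\infty$ with $k\ge n^2$, $\log k=o(n)$ and $0\le\rho\le1/2$, where $\rho$, $\alpha$ and $\beta_*$ may depend on $n$. Put $\Lambda=\rho\sqrt{n\log k}$. Each conclusion below holds with probability tending to one.*

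(i) *Fix $\delta\in(0,1/2)$. If $\Lambda\ge13\delta^{-3}(\alpha+\log k)$ and $\beta_*\ge8\sigma\Lambda/\log k$, then each criterion in (3.1) gives*

$$\|y-\hat y\|^2\le2\delta^2n\sigma^2,\qquad L\ge(1-2\delta)^2n\sigma^2 .$$

*This remains true if the minimization is restricted to $\mathrm{df}\le\bar d$, for any $\bar d\ge13n/(\delta\Lambda)$.*

(ii) *There is an absolute constant $C_0$ such that, if $\alpha\ge C_0(\Lambda+\log k)$, then $GC_p$ gives $L\le3\alpha\sigma^2$ for every $\beta_*$.*

(iii) *If $\alpha\ge50\log k$ and $\beta_*^2=\alpha\sigma^2/(10n)$, then $GC_p$ gives $\hat y=0$ and $L\ge\alpha\sigma^2/11$.*

For $\alpha=O(\log k)$, part (i) applies when $\rho$ is a large constant times $\sqrt{(\log k)/n}$ and $\beta_*/\sigma$ is a large constant. This $\rho$ has the order of the largest chance correlation among $k$ independent variables.

When $\Lambda/\log k\to\infty$, the three parts together show that the worst-case loss of $GC_p$ under the best choice of $\alpha$ has exact order $\sigma^2\Lambda$. For fixed $\rho>0$, this is $\sigma^2\sqrt{n\log k}$ rather than $\sigma^2\log k$.

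For a fixed design, a sufficient penalty strength is given by the square root of a variance inflation factor (the proof is in Appendix A.5).

**Theorem 2.** (i) *Let $\mu=X_S\beta_S$, where $X_S$ consists of $s$ columns. Let $\tau\ge1$ satisfy $\|X_Sv_S\|\le\tau\|Xv\|$ for all $v\in\mathbb R^k$. If $x>0$ and $\alpha\ge7\tau(10+4\log k+4x)$, then $GC_p$ gives $L\le4\alpha s\sigma^2$ with probability at least $1-2e^{-x}$.*

(ii) *Let $k=n$, $x_1=e_1$ and $x_j=e_j+\eta e_1$ for $j\ge2$, where the $e_j$ are the coordinate vectors and $0<\eta\le1$. The smallest $\tau$ for $S=\{1\}$ is $\tau=\{1+(n-1)\eta^2\}^{1/2}$. Let $n\to\infty$ with $\alpha=o(\tau)$, and let $\mu=\beta_*x_1$ with $\beta_*\ge\sigma\tau\sqrt n$. Then each criterion in (3.1) gives $L\ge n\sigma^2/12$ with probability tending to one.*

Orthogonal columns have $\tau=1$. Part (ii) shows that the condition on $\alpha$ in part (i) is sharp up to the logarithm, and that the failure does not require $k>n$.

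A different function of RSS and df does not help. Neither does replacing $\mathrm{RSS}=y'R_\gamma^2y$ by $y'R_\gamma^py$ with $1<p<2$ (the proof is in Appendix A.6).

**Theorem 3.** *Let $k>n\ge2$ and $1<p\le2$.*

(i) *Let $\bar d>1$. Let $f$ be continuous on $(0,\infty)\times[0,\bar d]$, strictly increasing in its first argument and nondecreasing in its second. It may depend on $n$, $k$ and $\sigma$, but not on $X$. If $\hat\gamma$ minimizes $f(y'R_\gamma^py,\mathrm{df}(\gamma))$ subject to $\mathrm{df}(\gamma)\le\bar d$, then*

$$\sup_X\ \sup_{\mu=\beta_*x_1}\mathrm E[L]\ge n\sigma^2 .$$

(ii) *For every $\delta>0$ there is an $X$ with the following property. For every estimator $\tilde\mu$, which may use $X$ and $\sigma$, there are $\mu$ and $\gamma$ such that*

$$\mu'R_\gamma^p\mu\le\delta\sigma^2,\qquad \mathrm{df}(\gamma)\le1+\delta,\qquad \mathrm E\|\tilde\mu-\mu\|^2\ge(1-\delta)n\sigma^2 .$$

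The risk of the GRR with a fixed $\gamma$ is $\mu'R_\gamma^2\mu+\sigma^2\mathrm{tr}H_\gamma^2$. By part (ii), no estimator can track the minimum of this risk within a factor $o(n)$ for all designs. The quantity that $C_p$ estimates without bias is therefore an unattainable target. The next section shows that $p=1$ gives an attainable one.

## 4. A Criterion with an Oracle Inequality for Every Design

We return to arbitrary blocks. For $0<w\le1$, let

$$Q(\gamma)=\mathrm{RSS}(\gamma)+wV(\gamma)=(1-w)\,y'R_\gamma^2y+w\,y'R_\gamma y,$$

and define

$$\mathrm{PGCV}(\gamma)=\frac{Q(\gamma)}{n-Ac(\gamma)}\qquad\text{on }\{\gamma:Ac(\gamma)<n\}.\tag{4.1}$$

For $w=1$ the numerator is that of the generalized maximum likelihood criterion (Wahba, 1985). By Lemma 1, $V$ bounds the variance of the fits $G_\nu y$ under the weights $\pi_\nu$. It thus plays the role of the penalty in $Q$-aggregation (see Bellec, 2018).

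The main positive result is as follows (the proof is in Appendix A.7).

**Theorem 4.** *Let $n$, $q$, $X$ and $\mu\in\mathbb R^n$ be arbitrary, let $0<w\le1$, and let $c\in\{c_1,c_2,c_3\}$.*

(i) *If $\lambda\ge48\sigma^2/w$ and $\hat\gamma$ minimizes $Q+\lambda c$, then, with $\zeta$ as in Lemma 2,*

$$L\le\inf_\gamma\{\mu'R_\gamma\mu+2\lambda c(\gamma)\}+16\sigma^2\zeta/w .$$

(ii) *If $A\ge96/w^2$ and $\hat\gamma$ minimizes the PGCV, then*

$$\mathrm E[L]\le\inf_{\gamma:\,Ac(\gamma)\le n/2}\left[\Big\{1+\frac{4Ac(\gamma)}n\Big\}\mu'R_\gamma\mu+A\sigma^2\{4c(\gamma)+1\}\right].$$

By Theorem 3, $w=0$ cannot be allowed, and $\mu'R_\gamma\mu$ cannot be replaced by $\mu'R_\gamma^p\mu$ for any $p>1$. A restriction on the complexity is to be expected when $\sigma^2$ is unknown (Verzelen, 2012).

Theorem 4 has the following consequences (the proof is in Appendix A.8).

**Corollary 1.** *Let $\hat\gamma$ minimize the PGCV with $c=c_1$ and $A\ge96/w^2$, and let $S$ be a set of $s\ge1$ blocks.*

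(i) *For the variable-wise GRR, put $\Psi=s\log(e^2k/s)$, and let $P_S$ be the projection onto the span of $X_S$. If $A\Psi\le n/2$, then*

$$\mathrm E[L]\le(1+4A\Psi/n)\|(I_n-P_S)\mu\|^2+5A\sigma^2\Psi .$$

(ii) *Suppose that $\mu=\sum_{j\in S}X_j\beta_j$ and that, for $j\in S$, the $i$th largest eigenvalue of $X_jX_j'$ is at most $ni^{-2m_j}$, where $m_j\ge1$. Put*

$$\Psi=s\log\frac{eq}s+2\sum_{j\in S}\Big(\frac{n\|\beta_j\|^2}{\sigma^2}\Big)^{1/(2m_j+1)} .$$

*If $A\Psi\le n/2$, then $\mathrm E[L]\le6A\sigma^2\Psi$.*

Part (ii) covers sparse additive models, by taking $X_j$ to be the square root of the Gram matrix of the $j$th kernel. The remainders have the form of the known minimax rates (Rigollet & Tsybakov, 2011; Raskutti *et al.*, 2012). No relation between different blocks is assumed, and the method uses none of $s$, $m_j$, $\|\beta_j\|$ and $\sigma^2$.

**Corollary 2.** *Let $\hat\gamma$ maximize the likelihood of the working model $y\sim N_n(0,\lambda_0(I_n+K_\gamma))$, where $\lambda_0\ge48\sigma^2(2+\log q)$ is fixed. Then, for every $X$ and $\mu$,*

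$$\mathrm E[L]\le\inf_\gamma\{\mu'R_\gamma\mu+2\lambda_0\log\det(I_n+K_\gamma)\}+12\sigma^2 .$$

*For the variable-wise GRR with $\mu=X\beta$, the infimum is at most*

$$\lambda_0\sum_{j:\beta_j\ne0}\{1+2\log(1+\beta_j^2\|x_j\|^2/\lambda_0)\}.$$

This is the objective of sparse Bayesian learning (Tipping, 2001) with an inflated noise variance. A logarithmic inflation therefore suffices for the marginal likelihood under every design. By Theorem 1, it does not suffice for $C_p$.

## 5. Comparison of the Methods

Consider the setting of Theorem 1 with $\Lambda/\log k\to\infty$. The results above give the following table. The first two rows hold in probability, and the last two in expectation.

| Method | Uses $\sigma^2$ | $L/\sigma^2$ |
|---|---|---|
| $GC_p$, GIC or EGCV with $\alpha=O(\log k)$ | only $GC_p$ | at least $(1-o(1))n$ for large $\beta_*$ |
| $GC_p$ with the best $\alpha$ | yes | of order $\rho\sqrt{n\log k}$ for the worst $\beta_*$ |
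| Marginal likelihood with $\lambda_0=48\sigma^2(2+\log k)$ | yes | $O(\log k\cdot\log(2+n\beta_*^2/\sigma^2))$ |
| PGCV with $c_1$ and fixed $w$, $A\ge96/w^2$ | no | $O(\log k)$ for every $\beta_*$ |

With orthogonal columns, the PGCV with $c_2$ keeps the one-dimensional structure found by Ohishi *et al.* (2017). Its minimizer also minimizes $Q+h\,\mathrm{df}$ for a scalar $h$ (see Appendix A.7), and this problem separates. For $w<1$, the component $z_j=x_j'y/\|x_j\|$ is multiplied by

$$1-\min\Big\{1,\ \frac{(h/z_j^2-w)_+}{2(1-w)}\Big\}.$$

For general designs we claim no fast algorithm. Indeed, Lemma 1 shows that minimizing $Q+\lambda c_2$ for the variable-wise GRR with $w=1$ is equivalent to penalized best subset selection. All our results concern global minimizers, and the numerical constants have not been optimized.

## Appendix

### A.1. Proof of Lemma 1

For a set $T$ of columns, let $\nu_j(T)$ be the number of its members in block $j$. Let $P_T$ be the projection onto their span and $D_T$ their Gram determinant, with $D_\emptyset=1$. Write $\gamma^\nu=\prod_j\gamma_j^{\nu_j}$. Expansion in principal minors gives

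$$\det(I_n+K_\gamma)=\sum_T\gamma^{\nu(T)}D_T .$$

Apply the same formula after appending a column $v$ with weight one. The Gram determinant of $T\cup\{v\}$ is $D_T\,v'(I_n-P_T)v$, so

$$\det(I_n+K_\gamma)(1+v'R_\gamma v)=\sum_T\gamma^{\nu(T)}D_T\{1+v'(I_n-P_T)v\}.$$

Since $v$ is arbitrary, $H_\gamma=\sum_T\pi_TP_T$ with $\pi_T=\gamma^{\nu(T)}D_T/\det(I_n+K_\gamma)$. Moreover,

$$d_j=\gamma_j\frac{\partial}{\partial\gamma_j}\log\det(I_n+K_\gamma)=\sum_T\pi_T\nu_j(T).$$

For each $\nu$ with $\sum_{\nu(T)=\nu}D_T>0$, set

$$\pi_\nu=\sum_{\nu(T)=\nu}\pi_T,\qquad G_\nu=\frac{\sum_{\nu(T)=\nu}D_TP_T}{\sum_{\nu(T)=\nu}D_T}.$$

If $D_T>0$, then $P_T$ has rank $|\nu(T)|$. All the assertions follow. ∎

### A.2. Proof of Lemma 2

Since $R_{\gamma+\tilde\gamma}\preceq R_\gamma$ and $R_{\gamma+\tilde\gamma}\preceq R_{\tilde\gamma}$, each $d_j$ is subadditive. Hence so are df, $g$ and, by the monotonicity and concavity of $\psi$, also $\psi(g)$. For positive semidefinite $K$ and $\tilde K$,

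$$\det(I_n+K+\tilde K)=\det(I_n+K)\det\{I_n+\tilde K^{1/2}(I_n+K)^{-1}\tilde K^{1/2}\}\le\det(I_n+K)\det(I_n+\tilde K).$$

This proves (P1).

Next we show that

$$\sum_\nu\pi_\nu(\gamma)\{|\nu|+\psi(s(\nu))\}\le c(\gamma).\tag{A.1}$$

The $\pi$-probability of $\nu_j\ge1$ is at most $\min\{d_j,1\}$, so $\sum_\nu\pi_\nu s(\nu)\le g$. Jensen's inequality gives (A.1) for $c_1$. For $c_2$, use $\psi(s(\nu))\le(1+\log q)|\nu|$. Finally, $c_3\ge c_2$ because $\log(1+t)\ge t/(1+t)$.

Put $\omega_\nu=\exp\{-\tfrac32|\nu|-\psi(s(\nu))\}$. Since $\binom qs\le e^{\psi(s)}$ and $\sqrt2e^{-3/2}<1/3$,

$$\sum_\nu2^{|\nu|/2}\omega_\nu\le\sum_{s=0}^q\binom qse^{-\psi(s)}\Big(\sum_{m\ge1}3^{-m}\Big)^s\le2.\tag{A.2}$$

On $[0,1]$ we have $-\log(1-t/2)\le t\log2\le\log(1+t)$. Therefore

$$\mathrm E\exp\Big\{\frac{\varepsilon'G_\nu\varepsilon}{4\sigma^2}\Big\}=\det(I_n-G_\nu/2)^{-1/2}\le2^{|\nu|/2},$$

$$\mathrm E\exp\Big\{-\frac{y'(I_n-G_\nu)y}{2\sigma^2}\Big\}\le\det(2I_n-G_\nu)^{-1/2}\le2^{-(n-|\nu|)/2}.$$

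In the second line, a nonzero mean only decreases the Gaussian integral. By (A.2), both

$$U_1=\sum_\nu\omega_\nu e^{\varepsilon'G_\nu\varepsilon/(4\sigma^2)}\qquad\text{and}\qquad U_2=2^{n/2}\sum_\nu\omega_\nu e^{-y'(I_n-G_\nu)y/(2\sigma^2)}$$

have expectation at most 2.

Put $\zeta=\log U_1$. The term $\nu=0$ shows that $\zeta\ge0$. Each term of $U_1$ is at most $U_1$, so

$$\varepsilon'G_\nu\varepsilon\le\sigma^2\{6|\nu|+4\psi(s(\nu))+4\zeta\}.$$

For $\nu\ne0$ the right side is at most $\sigma^2(10+4\log q+4\zeta)|\nu|$, and $G_0=O$. Averaging over $\nu$ and using (A.1) proves (P2).

By Markov's inequality, $\log U_2\le n/11$ with probability at least $1-2e^{-n/11}$. Since $\log2-2/11>1/2$, on this event

$$y'(I_n-G_\nu)y\ge\sigma^2\{n/2-3|\nu|-2\psi(s(\nu))\}\qquad\text{for all }\nu .$$

Averaging proves (P3). ∎

### A.3. Proof of Lemma 3

We have $\beta_j=\gamma_jx_j'r$ for all $j$. Thus $y=r+X\beta=(I_n+K_\gamma)r$, which is the first claim. Let $u=x_1/\|x_1\|$. Since $H_\gamma\preceq I_n$ and $H_\gamma\preceq K_\gamma$,

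$$\mathrm{tr}H_\gamma=u'H_\gamma u+\mathrm{tr}(P_\perp H_\gamma P_\perp)\le1+\mathrm{tr}(P_\perp K_\gamma P_\perp).\qquad∎$$

### A.4. Proof of Theorem 1

We may take $\sigma=1$. Let $u=x_1/\|x_1\|$. Given $x_1$, the vectors $P_\perp\xi_j$ are independent standard normal vectors in the $(n-1)$-dimensional space $u^\perp$. Both $\|x_1\|/\sqrt n$ and $\|\varepsilon\|/\sqrt n$ tend to one in probability. Since $\log k=o(n)$, with probability tending to one,

$$\max_j\|P_\perp\xi_j\|^2\le2n,\qquad \max_j|u'\xi_j|\le2\sqrt{\log k},\qquad (u'\varepsilon)^2\le\log k .$$

We work on such events, with $n$ large.

*Part (i).* We first verify a standard property of Gaussian polytopes (cf. Gluskin, 1989). Take a $(2n)^{-1/2}$-net of the unit sphere of $u^\perp$ with $e^{O(n\log n)}$ points. A standard normal variable exceeds $1+\frac12\sqrt{\log k}$ with probability at least $k^{-1/4}$. For a given net point $v$, the probability that no $v'\xi_j$ exceeds this level is therefore at most

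$$\exp\{-(k-1)k^{-1/4}\}\le\exp(-n^{3/2}/2).$$

Hence, with probability tending to one, $\max_jv'\xi_j\ge\frac12\sqrt{\log k}$ for every unit vector $v\in u^\perp$. The convex hull of the vectors $P_\perp x_j=\sqrt{1-\rho^2}P_\perp\xi_j$ then contains the centered ball of $u^\perp$ with radius $\frac{\sqrt3}4\sqrt{\log k}$. Consequently there are $\beta_j\ge0$ such that

$$P_\perp y=P_\perp\varepsilon=\sum_{j\ge2}\beta_jP_\perp x_j,\qquad \sum_{j\ge2}\beta_j\le3\sqrt{n/\log k}.$$

The assumption implies $\Lambda\ge104\log k$, that is, $\rho\sqrt n\ge104\sqrt{\log k}$. Thus $\rho\sqrt n/2\le u'x_j\le2\rho\sqrt n$ for all $j\ge2$.

Choose $\beta_1$ so that $y-X\beta=\delta\sqrt n\,u$. Then

$$\beta_1\|x_1\|=u'y-\delta\sqrt n-\sum_{j\ge2}\beta_ju'x_j\ge\sqrt n\Big(\frac{7\Lambda}{\log k}-2-\frac{6\Lambda}{\log k}\Big)>0 .$$

Lemma 3 yields a $\gamma$ with $\mathrm{RSS}(\gamma)=\delta^2n$ and

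$$\mathrm{df}(\gamma)\le1+\frac{3\sqrt{n/\log k}\cdot2n}{(\rho\sqrt n/2)\,\delta\sqrt n}=1+\frac{12n}{\delta\Lambda}\le\frac{13n}{\delta\Lambda},$$

where we used $\Lambda=o(n)$. In particular, $\alpha\,\mathrm{df}(\gamma)\le\delta^2n$.

At this $\gamma$, each criterion in (3.1) is at most $2\delta^2n$. For the EGCV, this follows from $(1-t)^\alpha\ge1-\alpha t$. Each criterion is at least the RSS, so $\|y-\hat y\|^2\le2\delta^2n$. Finally,

$$\sqrt L\ge\|\varepsilon\|-\|y-\hat y\|\ge(1-2\delta)\sqrt n .$$

*Part (ii).* Rescaling the columns does not change the family of hat matrices, so divide all of them by $\sqrt n$. For $j\ge2$, write the rescaled column as $\rho_ju+z_j$ with $z_j\perp u$, and let $Z=(z_2,\dots,z_k)$. Put $\Lambda_1=\Lambda+\log k$. With probability tending to one,

$$\max_j|\rho_j|\le\frac{2\Lambda_1}{\sqrt{n\log k}},\qquad \max_j|z_j'\varepsilon|\le3\sqrt{\log k}.\tag{A.3}$$

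For $N\le m$, the singular values of an $m\times N$ standard normal matrix lie within $\sqrt N+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $N=\lfloor\kappa n/\log k\rfloor$ for a small absolute constant $\kappa>0$. A union bound shows that, with probability tending to one,

$$\tfrac12I\preceq Z_T'Z_T\preceq2I\qquad\text{whenever }\#T\le N.\tag{A.4}$$

Let $b=(\hat\beta_2,\dots,\hat\beta_k)'$, $\hat d=\mathrm{df}(\hat\gamma)$ and $t=u'(y-\hat y)$, so that $y-\hat y=tu+P_\perp\varepsilon-Zb$. Comparison with $\gamma=(\gamma_1,0,\dots,0)$ as $\gamma_1\to\infty$ gives

$$t^2+\|P_\perp\varepsilon-Zb\|^2+\alpha\hat d\le\|P_\perp\varepsilon\|^2+\alpha.\tag{A.5}$$

If $\alpha\ge10n$, then $\sqrt L\le\|\varepsilon\|+(\|\varepsilon\|^2+\alpha)^{1/2}\le\sqrt{3\alpha}$, and we are done. Otherwise, (A.5) gives $t^2\le12n$ and $\hat d\le12n/\alpha$. Thus $\hat d<N/6$ if $C_0$ is large.

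Put $V_2=\sum_{j\ge2}\hat\beta_j^2/\hat\gamma_j$ and $M^2=\|Zb\|^2+V_2$. We claim that

$$\|b\|_1^2\le66\,\hat d\,M^2.\tag{A.6}$$

Let $m=\sum_{j\ge2}\min\{\hat\gamma_j,1\}$. If $m=0$, then $b=0$. Otherwise put $a_j=\min\{\hat\gamma_j,1\}\min\{1,N/m\}$ and $K_a=\sum_{j\ge2}a_jz_jz_j'$. The vector $a$ is a convex combination of indicators of sets of size at most $N$, so $K_a\preceq2I_n$ by (A.4). Also $K_a\preceq P_\perp K_{\hat\gamma}P_\perp$, and the ordered eigenvalues of the latter matrix are at most those of $K_{\hat\gamma}$. Hence

$$\hat d\ge\mathrm{tr}(K_a)/3\ge\min\{m,N\}/6 .$$

It follows that $m\le6\hat d<N$ and $a_j=\min\{\hat\gamma_j,1\}$.

Let $T=\{j\ge2:\hat\gamma_j\ge1\}$, so that $\#T\le m$. The Cauchy–Schwarz inequality and $K_a\preceq2I_n$ give

$$\|b_{T^c}\|_1\le\sqrt{mV_2},\qquad \|Z_{T^c}b_{T^c}\|\le\sqrt{2V_2}.$$

By (A.4), $\|b_T\|_1\le\sqrt{2m}\,(\|Zb\|+\sqrt{2V_2})$. Therefore

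$$\|b\|_1\le\sqrt m\,(\sqrt2\|Zb\|+3\sqrt{V_2})\le\sqrt{11m}\,M,$$

which proves (A.6).

The normal equations are $\hat\beta_j=\hat\gamma_j\{\rho_jt+z_j'(\varepsilon-Zb)\}$. Multiply by $\hat\beta_j/\hat\gamma_j$, sum over $j\ge2$ with $\hat\gamma_j>0$, and use (A.3):

$$M^2=\varepsilon'Zb+t\sum_{j\ge2}\rho_j\hat\beta_j\le\frac{10\Lambda_1}{\sqrt{\log k}}\|b\|_1 .$$

Together with (A.6), this gives $\|b\|_1\le660\,\hat d\Lambda_1/\sqrt{\log k}$. Hence

$$2\varepsilon'Zb\le3960\Lambda_1\hat d\le\alpha\hat d$$

if $C_0\ge3960$. Now (A.5) gives $t^2+\|Zb\|^2\le\alpha$, and so

$$L=(u'\varepsilon-t)^2+\|Zb\|^2\le2\alpha+2\log k\le3\alpha .$$

None of the events used depends on $\beta_*$.

*Part (iii).* With probability tending to one, $\alpha/11\le\|\mu\|^2\le\alpha/8$. By (P2), applied given $X$, we may also assume that $\varepsilon'H_\gamma\varepsilon\le5(\log k)\,\mathrm{df}(\gamma)$ for all $\gamma$. Then

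$$\|y\|^2-\mathrm{RSS}(\gamma)\le2y'H_\gamma y\le4\mu'H_\gamma\mu+4\varepsilon'H_\gamma\varepsilon\le0.9\,\alpha\,\mathrm{df}(\gamma).$$

Thus $GC_p(\gamma)\ge GC_p(0)+0.1\,\alpha\,\mathrm{df}(\gamma)$. This forces $\hat y=0$ and $L=\|\mu\|^2$. ∎

### A.5. Proof of Theorem 2

Take $\sigma=1$.

*Part (i).* Work on the event $\zeta\le x$, which has probability at least $1-2e^{-x}$. Extend $\beta_S$ by zeros to $\beta$, and put

$$\Delta=\hat\beta-\beta,\qquad \hat d=\mathrm{df}(\hat\gamma),\qquad W=(10+4\log k+4x)(\hat d+s),\qquad M^2=L+\sum_{j\notin S}\frac{\hat\beta_j^2}{\hat\gamma_j}.$$

Let $\gamma^{(m)}$ be obtained by adding $m$ to the coordinates of $\hat\gamma$ in $S$. By (P1) and (P2), $\varepsilon'H_{\gamma^{(m)}}\varepsilon\le W$. Letting $m\to\infty$ shows that $\|P_S\varepsilon\|^2\le W$. Applying (2.2) to $\Delta$ and optimizing over $t$ also gives $\varepsilon'X\Delta\le\sqrt WM$.

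The residual is $r=\varepsilon-X\Delta$, and the normal equations give

$$\sum_{j\notin S}\hat\beta_j^2/\hat\gamma_j=r'X\Delta-r'X_S\Delta_S .$$

Since $\|P_Sr\|\le\sqrt W+\sqrt L$ and $\|X_S\Delta_S\|\le\tau\sqrt L$,

$$M^2=\varepsilon'X\Delta-r'X_S\Delta_S\le\tfrac12(W+M^2)+\tau\sqrt L(\sqrt L+\sqrt W).$$

Thus $M\le\sqrt{2\tau}(\sqrt L+\sqrt W)$, and

$$2\varepsilon'X\Delta\le L/2+7\tau W\le L/2+\alpha(\hat d+s).$$

Comparison with the least squares fit on $S$, which is a limit of GRR fits, gives $L+\alpha\hat d\le2\varepsilon'X\Delta+\alpha s$. Hence $L\le4\alpha s$.

*Part (ii).* The minimum of $\|Xv\|^2=(1+\eta\sum_{j\ge2}v_j)^2+\sum_{j\ge2}v_j^2$ subject to $v_1=1$ is $\{1+(n-1)\eta^2\}^{-1}$. This gives the value of $\tau$. The assumptions imply $\tau\to\infty$, $\eta\sqrt n/\tau\to1$ and $\alpha=o(\sqrt n)$.

Put $\delta=(\alpha/\tau)^{1/2}$ and $\beta_j=(\varepsilon_j)_+$ for $j\ge2$. Choose $\beta_1$ so that $r=y-X\beta$ has first coordinate $\delta\sqrt n$. Since $n^{-1}\sum_{j\ge2}(\varepsilon_j)_+\to(2\pi)^{-1/2}$ in probability, we have $\beta_1>0$ with probability tending to one. Also, $x_j'r=\eta\delta\sqrt n$ whenever $j\ge2$ and $\beta_j>0$.

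Lemma 3 gives a $\gamma$ with

$$\mathrm{RSS}(\gamma)=\{1/2+o_P(1)\}n,\qquad \alpha\,\mathrm{df}(\gamma)\le\alpha+O_P\Big(\frac{\alpha n}{\delta\tau}\Big)=o_P(n).$$

So each criterion gives $\|y-\hat y\|^2\le\{1/2+o_P(1)\}n$. Hence $L\ge\{(1-2^{-1/2})^2-o_P(1)\}n$, and $(1-2^{-1/2})^2>1/12$. ∎

### A.6. Proof of Theorem 3

Since $k-1\ge n$, there are unit vectors $z_2,\dots,z_k\in e_1^\perp$ whose convex hull contains a neighborhood of $0$ in $e_1^\perp$. For small $\phi>0$, put

$$x_1=e_1,\qquad x_j=e_1+\phi z_j\quad(j\ge2),\qquad M_\phi=\phi^{-1}\log(1/\phi).$$

Let $v=M_\phi e_1+h$, where $h$ ranges over a bounded set. Write $P_\perp h=\sum_jm_jz_j$ with $m_j\ge0$ and $\sum_jm_j=O(1)$. Take $\beta_j=m_j/\phi$ for $j\ge2$, and choose $\beta_1$ so that $v-X\beta=\phi^{1/p}e_1$. Then $\beta_1>0$ for small $\phi$.

Lemma 3, applied to $v$, gives a $\gamma$ with $R_\gamma v=\phi^{1/p}e_1$. By that lemma and Hölder's inequality in the eigenbasis of $R_\gamma$,

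$$\mathrm{df}(\gamma)\le1+O(\phi^{1-1/p}),\qquad v'R_\gamma^pv\le(v'R_\gamma v)^{2-p}(v'R_\gamma^2v)^{p-1}=\phi\,(e_1'v)^{2-p}\to0\tag{A.7}$$

as $\phi\to0$, uniformly in $h$.

*Part (i).* Let $\mu=M_\phi e_1$, and fix $\varepsilon$. Suppose that $\sqrt L\le\|\varepsilon\|-a$ for some $a>0$ along a sequence $\phi\to0$. Then $a\le\|R_{\hat\gamma}y\|\le2\|\varepsilon\|$. Hence $y'R_{\hat\gamma}^py\ge a^2$, and

$$\mathrm{df}(\hat\gamma)\ge\frac{y'H_{\hat\gamma}y}{\|y\|^2}\ge1-\frac{2\|\varepsilon\|}{\|y\|}\to1 .$$

The lower limit of the minimum of the criterion is therefore at least $f(a^2,1)$. By (A.7) with $h=\varepsilon$, its upper limit is at most $f(a^2/2,1)$. This contradicts strict monotonicity.

So $\liminf_{\phi\to0}L\ge\|\varepsilon\|^2$ for every $\varepsilon$. Fatou's lemma gives $\liminf_{\phi\to0}\mathrm E[L]\ge n\sigma^2$.

*Part (ii).* The minimax risk for a normal mean in a ball of $\mathbb R^n$ does not depend on the center, and it tends to $n\sigma^2$ as the radius grows. Fix a radius for which it exceeds $(1-\delta)n\sigma^2$, and center the ball at $M_\phi e_1$. For small $\phi$, (A.7) provides a suitable $\gamma$ for every $\mu$ in this ball. ∎

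### A.7. Proof of Theorem 4

*Part (i).* Fix $\gamma$, and let $\beta$ attain the minimum in (2.1) for $v=\mu$. Put

$$B=\|\mu-X\beta\|^2,\qquad J=J_\gamma(\beta),\qquad F=\|y-X\beta\|^2,\qquad D=\|\hat y-X\beta\|^2,$$

so that $B+J=\mu'R_\gamma\mu$. Write $\hat F=\mathrm{RSS}(\hat\gamma)$, $\hat V=V(\hat\gamma)$, $\hat c=c(\hat\gamma)$ and $c=c(\gamma)$.

We make two comparisons. First, $Q(\gamma)\le y'R_\gamma y\le F+J$ by (2.1), so

$$\hat F+w\hat V+\lambda\hat c\le F+J+\lambda c.\tag{A.8}$$

The second comparison is with $\hat\gamma+\gamma$. It uses the segment between two fits, as in the star algorithm of Audibert (2007). Insert $t\hat\beta+(1-t)\beta$ in (2.1) for $\hat\gamma+\gamma$. By (2.3) and (P1),

$$\hat F+w\hat V\le t\hat F+(1-t)F-t(1-t)D+t^2\hat V+(1-t)^2J+\lambda c .$$

Take $t=w/2$, so that $t^2\le w$ and $1-t\ge1/2$. Dividing by $1-t$ yields

$$\hat F+\frac w2D\le F+\Big(1-\frac w2\Big)J+2\lambda c.\tag{A.9}$$

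The average of (A.8) and (A.9) is

$$\hat F-F\le\Big(1-\frac w4\Big)J-\frac w4D-\frac w2\hat V-\frac\lambda2\hat c+\frac{3\lambda}2c.\tag{A.10}$$

On the other hand, $\hat F-F=L-B-2\varepsilon'X(\hat\beta-\beta)$. Apply (2.2) at $\hat\gamma+\gamma$ with $t=w/4$. By (2.3), (P1) and (P2),

$$2\varepsilon'X(\hat\beta-\beta)\le\frac{4\sigma^2}w(6\hat c+6c+4\zeta)+\frac w4(D+\hat V+J).$$

Add this to (A.10), and use $24\sigma^2/w\le\lambda/2$. We obtain

$$L\le B+J+2\lambda c+16\sigma^2\zeta/w .$$

The argument is pointwise in $y$, so $\lambda$ may depend on the data.

*Part (ii).* Let $\hat v$ be the infimum of the PGCV. Then $Q(\gamma)+A\hat v\,c(\gamma)\ge n\hat v$ for every $\gamma$, including those with $Ac(\gamma)\ge n$, and equality holds at $\hat\gamma$. Hence $\hat\gamma$ minimizes $Q+\lambda c$ with $\lambda=A\hat v$.

Let $\mathcal E=\{\hat v\ge w\sigma^2/2\}$. Since $Q(\gamma)\ge w\,y'R_\gamma y$ and $A\ge6$, (P3) gives $\mathrm P(\mathcal E^c)\le2e^{-n/11}$. On $\mathcal E$ we have $\lambda\ge48\sigma^2/w$, so part (i) applies.

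Fix $\gamma$ with $Ac(\gamma)\le n/2$. Then $\hat v\le2y'R_\gamma y/n$, and so $\mathrm E[\hat v]\le2\mu'R_\gamma\mu/n+2\sigma^2$. Since $\mathrm E[\zeta]\le\log2$,

$$\mathrm E[L1_{\mathcal E}]\le\Big\{1+\frac{4Ac(\gamma)}n\Big\}\mu'R_\gamma\mu+4A\sigma^2c(\gamma)+\frac{12\sigma^2}w .$$

On $\mathcal E^c$ we have $\hat F\le n\hat v\le n\sigma^2/2$, and hence $L\le2\|\varepsilon\|^2+n\sigma^2$. By the Cauchy–Schwarz inequality,

$$\mathrm E[L1_{\mathcal E^c}]\le\sigma^2\{(9n^2+8n)\cdot2e^{-n/11}\}^{1/2}\le6n\sigma^2e^{-n/22}\le49\sigma^2 .$$

Finally, $12/w+49\le A$. ∎

### A.8. Proofs of Corollaries 1 and 2

For Corollary 1(i), take $\gamma_j=m$ on $S$ and $\gamma_j=0$ elsewhere. Then $c_1(\gamma)\le s+\psi(s)=\Psi$, and $\mu'R_\gamma\mu\to\|(I_n-P_S)\mu\|^2$ as $m\to\infty$. Apply Theorem 4(ii) and use $\Psi\ge1$.

For Corollary 1(ii), put $t_j=(n\|\beta_j\|^2/\sigma^2)^{1/(2m_j+1)}$. Take $\gamma_j=t_j^{2m_j}/n$ on $S$ and $\gamma_j=0$ elsewhere. By (2.1),

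$$\mu'R_\gamma\mu\le J_\gamma(\beta)=\sigma^2\sum_{j\in S}t_j\le\sigma^2\Psi/2 .$$

Moreover,

$$d_j(\gamma)\le\sum_{i\ge1}\min\{1,(t_j/i)^{2m_j}\}\le\int_0^\infty\min\{1,(t_j/x)^{2m_j}\}\,dx\le2t_j,$$

and $g(\gamma)\le s$. Thus $c_1(\gamma)\le\Psi$, and Theorem 4(ii) gives

$$\mathrm E[L]\le\tfrac32\sigma^2\Psi+A\sigma^2(4\Psi+1)\le6A\sigma^2\Psi .$$

For Corollary 2, the maximizer of the likelihood minimizes $y'R_\gamma y+\lambda_0\log\det(I_n+K_\gamma)$. This is $Q+\lambda c_3$ with $w=1$ and $\lambda=\lambda_0/(2+\log q)\ge48\sigma^2$. Theorem 4(i) and $16\log2<12$ give the first claim. For the second, take $\gamma_j=\beta_j^2/\lambda_0$, and use (2.1) and (P1). ∎
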